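\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal F}
\newcommand{\hh}{\mathfrak h}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\title{Integrability, Exact Quantization, and Fractional Statistics -- The Three-Anyon Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ideal abelian anyons in an isotropic harmonic trap, with non-integer statistics parameter $0<\nu<2$ and the regular (Friedrichs) boundary condition at collisions. For three anyons we show that the symmetrized product of the three pair angular momenta, each shifted by $1-\nu$, is conserved. Together with the energy, the angular momentum and the hyperangular Laplacian, it forms a complete set of commuting observables for the relative motion. This yields an exact quantization condition for the nonlinear states: the spectrum consists of the known linear levels and the real solutions of two explicit equations of continued-fraction type. For four or more anyons we show that every conserved differential operator of the relative motion is a polynomial in the three familiar ones. Within the class of differential operators, therefore, the system is integrable exactly up to three particles.
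\end{abstract}
\maketitle

\noindent{\bf 1. Introduction}\medskip

The statistical mechanics of a quantum gas can be approached from two sides. If the dynamics is chaotic, one may model the eigenstates by random waves \cite{berry} and deduce thermal distributions from them \cite{srednicki}. Jain and Alonso \cite{ja} carried this approach to the plane, where exchange is governed by the braid group and the particles may be anyons \cite{lm}. For a gas of hard discs they expressed the virial coefficients formally as sums over braids, and compared them with those of ideal anyons. The latter come from the other side, namely from few-body spectra. The second coefficient is known because the two-anyon problem is solvable \cite{aswz}. The third has been studied numerically \cite{virial}.

This comparison raises a question. Ideal anyons have no hard core, and interact only through braiding. Is braiding alone enough to destroy integrability, and if so, for how many particles?

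The three-anyon spectrum in a harmonic trap has two parts. The \emph{linear} states have energies linear in $\nu$ and are known in closed form \cite{wu,sen,traj}. The \emph{nonlinear} states, which include the ground state near Fermi statistics, were found numerically \cite{num}. Avoided crossings reported in the numerical spectra led to the suggestion that the system is nonintegrable or even chaotic, and Date and Murthy argued that it is pseudo-integrable \cite{dm}. The review \cite{dmv} singles out the quantization condition for the nonlinear states as the basic difficulty. The work closest to ours is that of Mashkevich, Myrheim, Olaussen and Rietman. They reduced the problem to an infinite matching problem on a circle and solved it by discretization \cite{mmor}. They also observed that the crossings they analysed, at the Bose and Fermi points, appear to be true crossings \cite{traj}. The few-anyon spectrum is still described as unknown in recent work \cite{kom}.

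We answer the question for trapped ideal anyons with the regular boundary condition. In Section 2 we find a conserved quantity of third order for three anyons (Theorem 1). In Section 3 we use it to determine all levels, with their multiplicities and wave functions (Theorem 2). In Section 4 we classify the conserved differential operators for every $N\ge3$, and find that nothing similar exists for $N\geq4$ (Theorem 3). We end with remarks on the virial coefficient and on what remains open.

Two ideas behind the construction are old. Sato, Miwa and Jimbo used symmetry generators to obtain additional equations for branched solutions of wave equations \cite{smj}. And a tridiagonal operator with one vanishing link commutes with a truncation, which is the mechanism of the commuting operators in time and band limiting \cite{prolate}. Here one operator does this for all three pairs of particles at once.

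\bigskip\noindent{\bf 2. A Conserved Quantity for Three Anyons}\medskip

We remove the centre of mass and work in $\hh=\{z\in\C^N:\sum z_i=0\}$, with Euclidean norm $r$. Throughout, $N\ge3$ and
\[
0<\nu<2,\qquad \nu\ne1 .
\]
This covers every abelian statistics other than Bose and Fermi. A function is \emph{anyonic} if it is $\prod_{i<j}(z_i-z_j)^\nu$ times a single-valued symmetric function. A \emph{test function} is a smooth anyonic function with compact support away from the collisions.

Let $H=\frac12(-\Delta+r^2)$, let $L$ be the angular momentum, and let $C$ be minus the Laplacian on the unit sphere of $\hh$. Both $H$ and $C$ are defined as Friedrichs extensions from test functions. The operator $C$ commutes with $L$ and has discrete spectrum, which we write as $\mu(\mu+2N-4)$ with $\mu\ge0$. An eigenfunction of $C$, extended homogeneously with degree $\mu$, is a harmonic function $Y$ away from the collisions. We call it an \emph{anyonic harmonic}. The eigenspaces of $H$ are spanned by
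\begin{equation}\label{tower}
Y\,L_k^{(\mu+N-2)}(r^2)\,e^{-r^2/2},\qquad E=\mu+N-1+2k,\quad k=0,1,\dots,
\end{equation}
where $L_k^{(\cdot)}$ are Laguerre polynomials. The angular momentum of the pair $ij$ is
\[
\ell_{ij}=\tfrac12\big[(z_i-z_j)(\partial_{z_i}-\partial_{z_j})-(\bar z_i-\bar z_j)(\partial_{\bar z_i}-\partial_{\bar z_j})\big].
\]
It is not conserved, because the rotation it generates moves the other collision planes.

Now let $N=3$. With $\omega=e^{2\pi i/3}$ we use the coordinates of \cite{mmor},
\[
u=(z_1+\omega z_2+\omega^2z_3)/\sqrt3,\qquad v=(z_1+\omega^2z_2+\omega z_3)/\sqrt3 .
\]
Permutations are generated by $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(\omega^2u,\omega v)$. The collisions are the lines $u^3=v^3$, and $L\in3\nu+\Z$. The operators
\[
e=u\partial_v-\bar v\partial_{\bar u},\qquad f=v\partial_u-\bar u\partial_{\bar v},\qquad h=[e,f]
\]
form an $sl_2$ triple. They commute with $\Delta$, $r$ and $L$. Formally $e^*=f$, and $C=h^2+2(ef+fe)$. The three pair angular momenta are $\frac12(L-\omega^ke-\omega^{-k}f)$, $k=0,1,2$.

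We define
\begin{equation}\label{Qdef}
Q=32\,{\rm Sym}\,\big[(\ell_{12}+1-\nu)(\ell_{23}+1-\nu)(\ell_{31}+1-\nu)\big],
\end{equation}
where Sym is the average over the six orderings. This operator is invariant under permutations. Put
\[
\sigma=2\nu-2-L,\qquad s=\mu+1 .
\]
On anyonic harmonics $C=s^2-1$ and $\sigma\notin\Z$. The identity $\prod_k(\sigma+\omega^ke+\omega^{-k}f)=\sigma^3+e^3+f^3-3\sigma ef$ for commuting variables gives, after symmetrization,
\begin{equation}\label{Qsl2}
Q=-4(e^3+f^3)+6\sigma(ef+fe)-4\sigma^3=-4\big(e^3+f^3+\tfrac34\sigma h^2\big)+3\sigma C-4\sigma^3 .
\end{equation}

To see how $Q$ acts near a collision, let $x=(u-v)/\sqrt2$ and $y=(u+v)/\sqrt2$, and put
\[
\ell=\ell_{23}=x\partial_x-\bar x\partial_{\bar x},\quad \lambda=\ell+1-\nu,\quad
e'=x\partial_y-\bar y\partial_{\bar x},\quad f'=y\partial_x-\bar x\partial_{\bar y}.
\]
Then $h'=[e',f']=2\lambda+\sigma$, $e+f=-h'$ and $e-f=e'-f'=:t$. Using $h't^2+t^2h'=2th't-4h'$, we find from (\ref{Qsl2})
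\[
Q=6t\lambda t+2\lambda(2\lambda+3\sigma)^2-4h'.
\]
Since $e'\lambda f'+f'\lambda e'=\frac12\lambda(C-h'^2)-h'$, this is
\begin{equation}\label{tri}
Q=6\,(e'\lambda e'+f'\lambda f')+\lambda\,(20\lambda^2+36\sigma\lambda+21\sigma^2-3C+4)+2\sigma .
\end{equation}
Near $x=0$ an anyonic function has Fourier components $\ell\in\nu+2\Z$. By (\ref{tri}), $Q$ changes $\ell$ by $0$ or $\pm2$. The link between $\ell=\nu-2$ and $\ell=\nu$ passes through $\lambda=0$, and so it vanishes. \emph{Thus $Q$ never changes the sign of the pair angular momentum.}

We need the local form of the harmonics. A function of degree $\mu$ and angular momentum $L$ is homogeneous of degree $p=(\mu+L)/2$ in $(u,v)$ and of degree $q=(\mu-L)/2$ in $(\bar u,\bar v)$. We call $(p,q)$ its bidegree. For each real $\ell$ there is, up to a factor, one harmonic function of this bidegree with pair angular momentum $\ell$ and finite energy near $x=0$:
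\begin{equation}\label{Phi}
\Phi_\ell=\begin{cases}
x^\ell\,y^{p-\ell}\,\bar y^{\,q}\;{}_2F_1(\ell-p,-q;1+\ell;-|x/y|^2),&\ell\ge0,\\
\bar x^{|\ell|}\,y^{p}\,\bar y^{\,q-|\ell|}\;{}_2F_1(|\ell|-q,-p;1+|\ell|;-|x/y|^2),&\ell\le0 .
\end{cases}
\end{equation}
Comparison of leading terms at $x=0$ gives
\begin{equation}\label{ladder}
\begin{aligned}
e'\Phi_\ell&=\frac{(p-\ell)(q+\ell+1)}{\ell+1}\,\Phi_{\ell+1},& f'\Phi_{\ell+1}&=(\ell+1)\Phi_\ell&&(\ell\ge0),\\
f'\Phi_\ell&=\frac{(q+\ell)(p-\ell+1)}{\ell-1}\,\Phi_{\ell-1},& e'\Phi_{\ell-1}&=(\ell-1)\Phi_\ell&&(\ell\le0).
\end{aligned}
\end{equation}
Pfaff's transformation reads
\[
{}_2F_1(\ell-p,-q;1+\ell;-\xi)=(1+\xi)^q\,{}_2F_1\big(p+1,-q;1+\ell;\xi/(1+\xi)\big).
\]
So this function tends to $(1+\xi)^q$ as $\ell\to\infty$, locally uniformly in a complex neighbourhood of $[0,\infty)$. The same holds for $\ell\to-\infty$ with $p$ and $q$ exchanged. A series $\sum c_\ell\Phi_\ell$ therefore has the same radius of convergence as $\sum |c_\ell|\,|x/y|^{|\ell|}$, and may be differentiated term by term.

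The other two collisions lie at $x/y=\pm i\sqrt3$. Hence an anyonic harmonic of bidegree $(p,q)$ has a convergent expansion
\begin{equation}\label{exp}
Y=\sum_{\ell\in\nu+2\Z}c_\ell\Phi_\ell,\qquad 0<|x|<\sqrt3\,|y| .
\end{equation}
Near $x=0$ it is of the form $x^\nu g_1+\bar x^{2-\nu}g_2$ with $g_1,g_2$ real-analytic. Conversely, a homogeneous anyonic function which is harmonic off the collisions and has this form near them is an anyonic harmonic. Indeed, a cutoff at $|x|\sim\delta$ has vanishing cost in energy as $\delta\to0$, so the function lies in the form domain of $C$.

\head{Theorem 1.}{\it For three anyons, $Q$ maps the space of anyonic harmonics of given $\mu$ and $L$ into itself, and is symmetric on it. It is therefore essentially self-adjoint on the span of the eigenfunctions (\ref{tower}), and its closure commutes with $H$, $C$ and $L$.}

\head{Proof.}The function $QY$ is anyonic, and is harmonic of the same bidegree away from the collisions. Because of the vanishing link, only the relations (\ref{ladder}) are needed to apply (\ref{tri}) to (\ref{exp}). The result is again a series (\ref{exp}). By permutation symmetry the same holds at all three collisions, so $QY$ is an anyonic harmonic.

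To prove symmetry on the unit sphere, let $\eta$ be a permutation-invariant cutoff supported in thin tubes about the collisions. In the tube about $x=0$ we take it to depend only on $|x/y|$ and to equal 1 near $x=0$. For $(1-\eta)Y$ we may integrate by parts freely. For $\eta Y$ we use (\ref{tri}) on each Fourier component. The nonzero links join components of the same sign, and the intermediate angular momentum also has that sign. So every function that occurs is $x^a$ or $\bar x^a$, with $a>0$, times a smooth function. It is bounded and has a square-integrable gradient, and no boundary terms arise. Finally, $Q$ commutes with functions of $r$, and the eigenspaces of $H$ are finite-dimensional. $\square$

\bigskip\noindent{\bf 3. Quantization Condition}\medskip

We now diagonalize $Q$. By (\ref{tri}) and (\ref{ladder}), the equation $QY=\kappa Y$ splits into two three-term recurrences, one for each sign of $\ell$. Define
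\begin{equation}\label{rec}
\begin{gathered}
d_n=(2n+1)\big[20(2n+1)^2+36\sigma(2n+1)+21\sigma^2-3s^2+7\big]+2\sigma,\\
b_n=9n^2\big[(4n+\sigma-1)^2-s^2\big]\big[(4n+\sigma+1)^2-s^2\big],\\
P_{n+1}=(\kappa-d_n)P_n-b_nP_{n-1},\qquad P_0=1,\quad P_{-1}=0 .
\end{gathered}
\end{equation}
Here $d_n$ is the diagonal element of $Q$ at $\ell=\nu+2n$. The element lowering $n$ to $n-1$ is $12n(\nu+2n)(\nu+2n-1)$, and $b_n$ is its product with the opposite element. For negative $\ell$ one replaces $(\nu,\sigma,\kappa)$ by $(2-\nu,-\sigma,-\kappa)$. The solutions of the form (\ref{exp}) are thus combinations of
\begin{equation}\label{Psi}
\Psi_+=\sum_{n\ge0}\frac{P_n(\sigma,s,\kappa)}{12^n\,n!\,(1+\nu)_{2n}}\,\Phi_{\nu+2n},\qquad
\Psi_-=\sum_{n\ge0}\frac{P_n(-\sigma,s,-\kappa)}{12^n\,n!\,(3-\nu)_{2n}}\,\Phi_{\nu-2-2n},
\end{equation}
where $(a)_k=a(a+1)\cdots(a+k-1)$.

\head{Lemma 1.}{\it The limit
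\begin{equation}\label{F}
\F(\sigma,s,\kappa)=\lim_{n\to\infty}\frac{P_n(\sigma,s,\kappa)}{(-144)^n\,n!^3\,n^{\sigma-3/2}}
\end{equation}
exists and is entire. If $\F(\pm\sigma,s,\pm\kappa)\ne0$, the radius of convergence of $\Psi_\pm$ in $|x/y|$ is $1/\sqrt3$. If it vanishes, the radius is $\sqrt3$ or the series terminates. For $\sigma\notin\Z$ the two series cannot both terminate.}

\head{Proof.}Let $p_n$ be the quotient in (\ref{F}). We have $d_n=160n^3+(240+144\sigma)n^2+O(n)$ and $b_n=2304\,n^6\big(1+\sigma/n+O(n^{-2})\big)$. Substitution gives
\[
p_{n+1}-p_n=\rho_n(p_n-p_{n-1})+\epsilon_np_n,\qquad \rho_n\to\tfrac19,\quad \epsilon_n=O(n^{-2}),
\]
locally uniformly in the parameters. For large $n_0$, summation gives
\[
\sum_{n\ge n_0}|p_{n+1}-p_n|\le|p_{n_0}-p_{n_0-1}|+2\sum_{n\ge n_0}|\epsilon_np_n|,
\]
and the same holds for partial sums. Hence every solution is bounded and converges, locally uniformly in the parameters. The solution with $p_{n_0-1}=p_{n_0}=1$ has a nonzero limit.

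Perron's theorem \cite{gautschi} says that a three-term recurrence with convergent coefficients, nonzero last coefficient, and limiting characteristic roots of distinct moduli has, for each root, a solution whose successive ratios tend to that root. Here the roots are $1$ and $1/9$. Among the solutions for $n\ge n_0$, those with limit zero are therefore exactly the multiples of the one with ratio $1/9$. The denominators in (\ref{Psi}) are $48^nn!^3$ up to powers of $n$. So the $n$-th roots of the moduli of the coefficients tend to $3$ or $1/3$, unless the coefficients vanish eventually.

Termination requires that some $b_n$ vanish. For both series this means $(k+\sigma)^2=s^2=(k'-\sigma)^2$ with odd $k,k'\ge3$, which forces $\sigma\in\Z$. $\square$

\medskip
When no $b_n$ with $n\ge1$ vanishes, $\F=0$ says that $P_n$ is the minimal solution of its recurrence. By Pincherle's theorem \cite{gautschi} this is the continued-fraction equation
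\begin{equation}\label{cf}
\kappa=d_0-\cfrac{b_1}{d_1-\kappa-\cfrac{b_2}{d_2-\kappa-\cdots}} .
\end{equation}

We also recall the linear states \cite{wu,sen,traj}. Sen's operators are
\[
S_+=x\partial_{\bar y}-y\partial_{\bar x},\qquad S_-=\bar y\partial_x-\bar x\partial_y=\bar v\partial_u-\bar u\partial_v .
\]
They commute with $\Delta$, are invariant under cyclic permutations, and are odd under transpositions. For $\ell\ge0$, displaying the bidegree,
\begin{equation}\label{sen}
S_+\Phi_\ell^{p,q}=\frac{q(p+1)}{\ell+1}\,\Phi_{\ell+1}^{p+1,q-1},\qquad S_-\Phi_{\ell+1}^{p+1,q-1}=(\ell+1)\,\Phi_\ell^{p,q}.
\end{equation}
Let $q\ge0$ be an integer and $M(u,v)$ a homogeneous symmetric polynomial of degree $d$, that is, a polynomial in $uv$ and $u^3+v^3$. Then
\begin{equation}\label{lin}
S_-^{\,q}\big[(u^3-v^3)^{\nu+q}M\big],\qquad \mu=3\nu+3q+d,\quad L=3\nu+q+d,
\end{equation}
is an anyonic harmonic which contains only $\ell>0$. The complex conjugates of these functions, with $\nu$ replaced by $2-\nu$, contain only $\ell<0$ and have $L<0$. We call the harmonics of these two families \emph{linear}.

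\head{Theorem 2.}{\it Let $L\in3\nu+\Z$ and $\sigma=2\nu-2-L$, and let $s>0$ and $\kappa$ be real. A nonzero three-anyon harmonic of degree $s-1$ and angular momentum $L$ with $QY=\kappa Y$ exists if and only if there is a linear one, or
\begin{equation}\label{quant}
\F(\sigma,s,\kappa)=0\qquad\text{and}\qquad\F(-\sigma,s,-\kappa)=0 .
\end{equation}
It is unique up to a factor. On $0<|x|<\sqrt3|y|$ it is the combination $\alpha_+\Psi_++\alpha_-\Psi_-$ selected by cyclic symmetry, and it is linear exactly when $\alpha_+\alpha_-=0$. Consequently the joint spectrum of $H,C,L,Q$ is simple, and the energies are $E=s+1+2k$, $k\ge0$.}

\medskip
The two linear families are invariant under $Q$, so their values of $\kappa$ are eigenvalues of finite matrices.

\head{Proof of necessity and uniqueness.}We have seen that $Y=\alpha_+\Psi_++\alpha_-\Psi_-$. If $\alpha_+\alpha_-\neq0$, then (\ref{exp}) and Lemma 1 give (\ref{quant}).

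Suppose that $\alpha_-=0$. By (\ref{sen}), $S_+^kY$ is an anyonic harmonic with statistics $\nu+k$, degree $\mu$ and angular momentum $L+2k$. We have $C\ge L^2$, because $iL$ is differentiation along a unit vector field on the sphere. Hence $S_+^kY=0$ for large $k$. The same inequality gives $p>-1/2$. By (\ref{sen}), $q$ must then be a nonnegative integer.

The function $S_+^qY$ has bidegree $(\mu,0)$, and is holomorphic by (\ref{Phi}). Its quotient by $(u^3-v^3)^{\nu+q}$ is symmetric, homogeneous and holomorphic on $\C^2\setminus\{0\}$. By Hartogs' theorem it is a polynomial. By (\ref{sen}), $S_-^qS_+^qY$ is a nonzero multiple of $Y$. Thus $Y$ has the form (\ref{lin}). The case $\alpha_+=0$ follows by complex conjugation.

If a joint eigenspace had dimension two, it would contain both $\Psi_+$ and $\Psi_-$. These would be linear harmonics with $L>0$ and $L<0$ respectively, which is impossible. $\square$

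\head{Proof of sufficiency.}Assume (\ref{quant}). Then $\Psi_\pm$ converge for $|x|<\sqrt3|y|$. We must show that some nonzero combination of them has the correct behaviour under cyclic permutations. Write $L=3\nu+j$, and put $\varepsilon=(-1)^j$, $\tau=e^{i\pi\nu}$ and $\zeta=e^{i\pi/3}$. We call a function \emph{regular} at a point if it extends real-analytically there.

\head{(i) Local solutions.}Write a function of bidegree $(p,q)$ as $v^p\bar v^{\,q}\phi(w)$, where $w=u/v$ and $x/y=(w-1)/(w+1)$. The Laplace equation becomes
\[
(1+|w|^2)\,\partial\bar\partial\phi=qw\,\partial\phi+p\bar w\,\bar\partial\phi-pq\,\phi .
\]
It reduces mixed derivatives to pure derivatives of lower order. The pure third-order part of $e^3+f^3$ is $(1-w^6)\partial^3-(1-\bar w^6)\bar\partial^3$. The equation $Q\phi=\kappa\phi$ and its $w$-derivative therefore express $\bar\partial^3\phi$ and $\partial^4\phi$ through the vector
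\[
J=(\phi,\ \partial\phi,\ \bar\partial\phi,\ \partial^2\phi,\ \bar\partial^2\phi,\ \partial^3\phi).
\]
Common solutions of the two equations thus satisfy a linear system $dJ=\Omega J$, with $\Omega$ real-analytic for $w^6\ne1$.

There are six independent solutions near $w=1$. Two of them are $\Psi_\pm$. The other four are series $\sum_{\ell\in\Z}c_\ell\Phi_\ell$. In the equation for the coefficient of $\Phi_\ell$, the factor of $c_{\ell+2}$ is $6(\ell+2-\nu)(\ell+2)(\ell+1)\ne0$ for $\ell\ge0$. The factor of $c_{\ell-2}$ is $6(\ell-\nu)(\ell-2)(\ell-1)\neq0$ for $\ell\le0$. So $c_{-2},c_{-1},c_0,c_1$ are free and determine the rest. All coefficients of this recurrence are $O(|\ell|^3)$, so $c_\ell$ grows at most exponentially. These four solutions are regular at $w=1$.

It follows that $\Omega$ is flat near $w=1$, and by analyticity everywhere. Solutions can therefore be continued along any path that avoids the sixth roots of unity. The space $W$ of solutions in the disc $|w|<1$ has dimension six, and
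\[
W=V\oplus W_0 .
\]
Here $V$ is spanned by $\Psi_\pm$, and $W_0$ consists of the solutions regular at $1$. Let $\Pi$ be the projection onto $V$ along $W_0$.

\head{(ii) Braiding.}Both equations are invariant under $u\mapsto\omega u$ and under $u\leftrightarrow v$. We obtain invertible operators on $W$,
\[
(R\phi)(w)=\phi(\omega w),\qquad (A\phi)(w)=w^p\,\bar w^{\,q}\,\phi(1/w).
\]
The second formula is used near the arc $0<\arg w<\pi/3$ of the unit circle, with principal branches, and is then continued into the disc. The operator $A$ is the anticlockwise half-turn about $w=1$, and multiplies $\Phi_\ell$ by $e^{i\pi\ell}$. Hence $A=\tau$ on $V$ and $A^2=1$ on $W_0$, so that
\begin{equation}\label{A}
A-A^{-1}=(\tau-\tau^{-1})\,\Pi .
\end{equation}
Define $B$ by $B^{-1}=e^{-i\pi L/3}AR$. Since $R^3=1$,
\begin{equation}\label{braid}
(BA)^3=e^{i\pi L}=\varepsilon\tau^3 .
\end{equation}
Near the same arc, $(B^{-1}\phi)(w)=(w/\zeta)^p\,(\bar w/\bar\zeta)^q\,\phi(\zeta^2/w)$. This formula defines an involution on germs regular at $\zeta$. At that point $|x/y|=1/\sqrt3$, so by (\ref{quant}) all of $V$ is regular there. Thus $BV$ is also regular at $\zeta$, and
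\begin{equation}\label{BP}
B\Pi=B^{-1}\Pi .
\end{equation}

\head{(iii) An invariant Hermitian form.}Let $\phi,\psi$ be local harmonic functions of bidegree $(p,q)$. The current $\bar\phi\nabla\psi-\psi\nabla\bar\phi$ on $S^3$ is divergence-free and invariant under overall rotations of the plane. It descends to a divergence-free field on the sphere of shapes $w\in\C P^1$. Contraction with the area form gives a closed one-form $\varpi(\phi,\psi)$.

The operators $X=e,f,h$ project to complexified Killing fields on this sphere. Let $\beta_X(\phi,\psi)$ be the value of $\varpi(\phi,\psi)$ on $X$. Cartan's formula gives
\[
d\beta_X(\phi,\psi)=\varpi(\phi,X\psi)-\varpi(X^*\phi,\psi).
\]
Put
\[
(\phi|\psi)=\sum_{k=0}^2\big[\beta_e(f^k\phi,e^{2-k}\psi)+\beta_f(e^k\phi,f^{2-k}\psi)\big]+\tfrac34\sigma\big[\beta_h(\phi,h\psi)+\beta_h(h\phi,\psi)\big].
\]
Its differential telescopes to $\varpi(\phi,X_0\psi)-\varpi(X_0\phi,\psi)$, where $X_0=e^3+f^3+\frac34\sigma h^2$. By (\ref{Qsl2}), $X_0$ is a real constant on $W$. So $(\phi|\psi)$ is independent of $w$ for $\phi,\psi\in W$.

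The map $u\mapsto\omega u$ multiplies $e$ and $f$ by reciprocal cube roots of unity and fixes $h$. The map $u\leftrightarrow v$ exchanges $e$ and $f$ and reverses $h$. Both are unitary and rotate the sphere of shapes. Hence the form is invariant under $R$, $A$ and $B$.

At $w=0$ the fields $e,f,h$ are $-\bar\partial,\partial,0$. Up to a common nonzero factor we have there
\[
\beta_e=\bar\phi\,e\psi+\overline{f\phi}\,\psi,\qquad \beta_f=-\bar\phi\,f\psi-\overline{e\phi}\,\psi,\qquad\beta_h=0 .
\]
After normalization, therefore, $(\phi|\psi)=\gamma(\phi,\psi)+\overline{\gamma(\psi,\phi)}$, where
\[
\gamma(\phi,\psi)=i\big[\bar\phi\,(e^3-f^3)\psi+2\,\overline{f\phi}\;e^2\psi-2\,\overline{e\phi}\;f^2\psi\big]_{w=0}.
\]
The values of $\psi,e\psi,f\psi,e^2\psi,f^2\psi,(e^3-f^3)\psi$ at $0$ are related triangularly to $J(0)$, and so are coordinates on $W$. The form is thus Hermitian and nondegenerate, though indefinite.

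Since $A$ preserves the form and $\tau\ne\pm1$, the spaces $V$ and $W_0$ are orthogonal and nondegenerate. So $\Pi$ is self-adjoint, and (\ref{BP}) implies
\begin{equation}\label{PB}
\Pi B=\Pi B^{-1}.
\end{equation}
Moreover $(\Psi_\pm|\Psi_\pm)=0$. Indeed, near $w=1$ this constant is a real-analytic function times a power of $|x|^2$ with non-integer exponent.

\head{(iv) The operator $T=\Pi B\Pi$ equals $\varepsilon$ on $V$.}By (\ref{braid}), $BAB=\varepsilon\tau^3A^{-1}B^{-1}A^{-1}$. Multiply this relation and its inverse by $\Pi$ on both sides, and use (\ref{BP}) and (\ref{PB}). We get
\begin{equation}\label{BAB}
\Pi BAB\,\Pi=\varepsilon\tau\,T,\qquad \Pi BA^{-1}B\,\Pi=\varepsilon\tau^{-1}T .
\end{equation}
Subtracting and using (\ref{A}) gives $T^2=\varepsilon T$. As $T$ is self-adjoint, its kernel in $V$ is a nondegenerate subspace.

Let $\Psi\in V$ lie in this kernel. Then $B^{-1}\Psi\in W_0$, hence $R\Psi\in W_0$, and $\Psi$ is regular at $w=\omega$. By its symmetry under $x\mapsto-x$, it is regular at $\omega^2$ as well. These are the only singular points of the system on the circle $|x/y|=\sqrt3$. Therefore $\Psi$ continues across the whole circle, and its Fourier expansion converges at a larger radius.

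By Lemma 1, each series that occurs in $\Psi$ terminates, and only one of the two can do so. The kernel therefore lies in the line spanned by $\Psi_+$ or in that spanned by $\Psi_-$. These lines are isotropic, so the kernel is zero. Hence $T=\varepsilon\Pi$.

\head{(v) There is a nonzero $\Psi\in V$ with $B\Psi=\varepsilon\Psi$.}Suppose not. Then $\Theta=(B-\varepsilon)V$ has dimension two, and by (iv) it lies in $W_0$. From (\ref{BP}), (\ref{BAB}) and $T=\varepsilon\Pi$,
\[
\Pi(B-\varepsilon)^2\Pi=0,\qquad \Pi(B-\varepsilon)A(B-\varepsilon)\Pi=(\tau-2\tau+\tau)\Pi=0 .
\]
So the form vanishes identically on $\Theta+A\Theta$. An isotropic subspace of the nondegenerate four-dimensional space $W_0$ has dimension at most two. Hence $A\Theta=\Theta$.

On $\Theta$ we have $B=-\varepsilon$ and $A^2=1$. Thus $R$ preserves $\Theta$, and $R^2$ is scalar there. Since $R^3=1$, both $R$ and $A$ are scalar on $\Theta$. Each $\phi\in\Theta$ is regular at $1$ and at $\zeta$, and therefore at all six roots of unity. The relation $A\phi=\pm\phi$ now continues round the whole unit circle. It forces $L\in\Z$ and extends $\phi$ to a smooth homogeneous harmonic function on $\C^2\setminus\{0\}$. The degree is $s-1>-1$, so this function is a polynomial.

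The harmonic polynomials of bidegree $(p,q)$ form an irreducible $sl_2$ module. On an eigenspace of $R$ in this module, (\ref{Qsl2}) shows that $Q$ is tridiagonal in the eigenbasis of $h$, with nonzero off-diagonal entries. Its eigenspaces there are one-dimensional. This contradicts $\dim\Theta=2$.

\head{(vi) Conclusion.}For the function $\Psi$ of (v),
\[
R\Psi=e^{i\pi L/3}A^{-1}B^{-1}\Psi=\omega^{-j}\Psi .
\]
Put $\chi=\Psi/(u^3-v^3)^\nu$. It has integer angular momentum $j$ and is single-valued on $|u|<|v|$. There it satisfies $\chi(\omega^2u,\omega v)=\omega^j\chi(\omega u,v)=\chi(u,v)$. On $0<|x|<\sqrt3|y|$ it is single-valued and even in $x$.

Define $\chi$ on $|u|>|v|$ by the symmetry $u\leftrightarrow v$. The two definitions join analytically across the arcs $0<|\arg w|<2\pi/3$, and by cyclic symmetry across the remaining arc. So $\Psi$ extends to an anyonic function, harmonic off the collisions and of the form (\ref{exp}) near each of them. It is the required harmonic. $\square$

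\medskip
We give an illustration, which plays no part in the proofs. The ground state near Fermi statistics has $L=3\nu-3$ and $\sigma=1-\nu$. Keeping only $d_0$ in the two continued fractions gives the approximation $E\approx1+\sqrt{9+7(1-\nu)^2}$. At $\nu=0.6$, numerical evaluation of the full fractions gives
\[
E\approx4.19807,\qquad\kappa\approx14.4605 .
\]
The two extrapolations in Table 2 of \cite{mmor} give $4.19806$ and $4.19808$.

Note also that (\ref{quant}) involves $\nu$ and $L$ only through $\sigma$. The nonlinear levels of all statistics and all angular momenta thus lie on a single analytic set in $(\sigma,s,\kappa)$. The substitution $(\nu,L)\mapsto(1-\nu,2-L)$ reverses $\sigma$ and exchanges the two equations, with $\kappa\mapsto-\kappa$. This is Sen's mirror symmetry \cite{sen}.

\bigskip\noindent{\bf 4. Four or More Anyons}\medskip

It is natural to ask whether a product over all pairs, or some other operator, is conserved for larger $N$. Let $D$ be a linear differential operator of finite order on $\hh$ with the collisions removed. We call $D$ \emph{conserved} if it has smooth single-valued coefficients, is invariant under permutations, and maps each eigenspace of $H$ into itself. Nothing is assumed about the coefficients near the collisions.

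\head{Theorem 3.}{\it For $N=3$ the conserved differential operators are exactly the polynomials in $H,C,L,Q$. For $N\ge4$ they are exactly the polynomials in $H,C,L$.}

\medskip
We first find the restriction that a collision imposes on the principal symbol, and then solve these restrictions for three particles. The general case follows by considering all triples.

The eigenfunction expansion of a test function converges in the graph norm of every power of $H$. By elliptic regularity it converges with all derivatives away from the collisions. So a linear differential relation that holds for all eigenfunctions holds for all test functions. In particular $[H,D]=0$.

This forces the coefficients to be polynomials. Let $D^{(k)}(X,\xi)$ be the part of degree $k$ in $\xi$ of the full symbol, in real coordinates $X$. The equation $[H,D]=0$ expresses $\xi\cdot\partial_XD^{(k)}$ by applying operators with polynomial coefficients to the parts of higher degree. Suppose that those parts are polynomial. Then all sufficiently high $X$-derivatives of $D^{(k)}$ are Killing tensors of a connected domain in flat space, and such tensors are polynomial \cite{killing}. Descending induction proves the claim.

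Let $\pi,\bar\pi$ be the symbols of $\partial_z,\partial_{\bar z}$, in real orthonormal coordinates on $\hh$. We treat $z,\bar z,\pi,\bar\pi$ as independent complex variables. Let $Z$ be the $(N-1)\times2$ matrix with columns $z,\bar\pi$, and let $\Xi$ be the $2\times(N-1)$ matrix with rows $\pi,-\bar z$. The group $GL(\hh)$ acts by
\[
(Z,\Xi)\mapsto(gZ,\Xi g^{-1}).
\]
For a given pair $ij$ take orthonormal coordinates $(x,y)$ with $x\propto z_i-z_j$. Here $y$ denotes all remaining coordinates. The symbol of $\ell=\ell_{ij}$, which we denote by the same letter, is the $xx$ entry of $Z\Xi$. It generates the subgroup that scales $x$. We call a polynomial $F(Z,\Xi)$ \emph{admissible} if, for every pair, it has only even weights under this subgroup and its component of weight $2k$ is divisible by $\ell^{|k|}$.

\head{Lemma 2.}{\it The principal symbol of a conserved operator is admissible.}

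\head{Proof.}Choose a small ball centred on the plane $x=0$ and away from the other collisions. We claim that, near the centre, the Fourier component $\psi_\ell$ of an eigenfunction is $x^\ell$ times a real-analytic function if $\ell>0$, and $\bar x^{|\ell|}$ times one if $\ell<0$. By (\ref{tower}) it suffices to treat a harmonic $Y$.

Let $\eta$ be a radial cutoff in the ball, equal to 1 near the centre. Let $H_\ell$ be the Friedrichs Laplacian on $\hh$ in the sector of pair angular momentum $\ell$. Then $G=H_\ell(\eta Y_\ell)$ is square-integrable, with compact support away from the centre, and
\[
\eta Y_\ell=\int_0^\infty e^{-tH_\ell}G\,dt .
\]
With $\rho=|x|$, the radial part of the heat kernel is
\[
\frac1{2t}\,I_{|\ell|}\Big(\frac{\rho\rho'}{2t}\Big)\,e^{-(\rho^2+\rho'^2)/4t}\;(4\pi t)^{2-N}e^{-|y-y'|^2/4t}.
\]
After division by $\rho^{|\ell|}$ it is entire in $\rho^2$ and the real coordinates of $y$. For complex values near the centre it is $O(t^{1-N-|\ell|}e^{-c/t})$ with $c>0$, uniformly on the support of $G$. This proves the claim.

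Write $D=\sum_kD_k$, where $D_k$ raises $\ell$ by $2k$. Only even weights occur, because $D$ is invariant under $x\mapsto-x$. For an eigenfunction $\psi$ and $\ell'>0$,
\[
(D\psi)_{\ell'}-\sum_{\ell>0}D_{(\ell'-\ell)/2}\,\psi_\ell=\sum_{\ell<0}D_{(\ell'-\ell)/2}\,\psi_\ell .
\]
The sums are finite, and $D\psi$ is an eigenfunction or zero. For some integer $m$, the left side is $x^{\nu-m}$ times a real-analytic function, and the right side is $\bar x^{-\nu-m}$ times one. For $\nu\notin\Z$, $|x|^{2\nu}$ is not a quotient of real-analytic functions. So both sides vanish near the centre, and by analyticity in the whole ball.

The right side then vanishes for all test functions, in particular for those with a single Fourier component. Thus for $k>0$, $D_k$ annihilates all functions with $\ell=\nu-2,\dots,\nu-2k$. In the same way $D_{-k}$ annihilates those with $\ell=\nu,\dots,\nu+2k-2$.

In polar coordinates $x=\rho e^{i\theta}$, the operator $e^{\mp2ik\theta}D_{\pm k}$ is a polynomial in $\ell=-i\partial_\theta$, whose coefficients are operators in $\rho$ and $y$. It has $k$ distinct roots, so it has a right factor of degree $k$ in $\ell$. Its symbol is therefore divisible by $\ell^k$ where $x\ne0$. As $\ell$ is coprime to $x\bar x$, the divisibility holds for polynomials. $\square$

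\head{Lemma 3.}{\it Let $N=3$ and $K=\ell_{12}\ell_{23}\ell_{31}$. Every admissible polynomial is a polynomial in $K$ and the entries of $\Xi Z$.}

\head{Proof.}First take invertible $Z_0,\Xi_0$ with $Z_0\Xi_0={\rm diag}(t_1,t_2)$ and $t_1/t_2$ irrational. Consider the function $F(gZ_0,\Xi_0g^{-1})$ on $GL_2$. In the coordinates of a pair let the columns of $g$ be $(x_1,y_1)$ and $(x_2,y_2)$. Then
\[
\ell=\frac{G}{\det g},\qquad G=t_1x_1y_2-t_2x_2y_1 .
\]
The conditions of admissibility make sense for regular functions on $GL_2$. They define an algebra which contains $K$ and is stable under scaling of each column. So we may consider an admissible function $M/(\det g)^m$ in which the polynomial $M$ has degrees $d_1,d_2$ in the two columns and is not divisible by $\det g$. Put $d=d_1+d_2$.

The part $M_k$ of degree $k$ in $(x_1,x_2)$ contributes with weight $k-m$. It is therefore divisible by $G^{|k-m|/2}$. Since $G$ has degree one in the $x$'s and degree one in the $y$'s, $M_k\ne0$ implies
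\[
k\ge m/3,\qquad d-k\ge(d-m)/3 .
\]
Setting the two columns equal in $M$ gives a nonzero binary form of degree $d$. It vanishes to order at least $a=m/3$ at the three points $x=0$, one for each pair. It vanishes to order at least $b=(d-m)/3$ at the three points $y=0$. These six points are distinct, being $w^6=1$, and $3a+3b=d$. Hence $a$ and $b$ are the exact orders, and there are no other zeros.

The extreme parts of $M$ are now determined:
\[
M_a=c\,G^ay_1^{d_1-a}y_2^{d_2-a},\qquad M_{d-b}=c'\,G^bx_1^{d_1-b}x_2^{d_2-b},\qquad cc'\ne0 .
\]
Write the columns as $(w_1,1)$ and $(w_2,1)$, and consider the rational function $\partial_{w_1}\log M$ on the diagonal $w_1=w_2=w$. Its residues are unchanged by a M\"obius change of coordinate. So the formulas above show that they are $at_1/(t_1-t_2)$ at each point $x=0$, and $-bt_2/(t_1-t_2)$ at each point $y=0$. The function has no other poles, and behaves as $d_1/w$ at infinity. The residue theorem gives
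\[
3(at_1-bt_2)=d_1(t_1-t_2).
\]
As $t_1/t_2$ is irrational, $3a=3b=d_1$, and then $d_1=d_2=m=3a$.

The numerator of $K^a$ has the same degrees and the same zeros on the diagonal. Subtracting a multiple of $K^a$ therefore lowers $m$. By induction, $F$ is a polynomial in $K$ on the orbit, of degree at most $\deg F$.

Thus $F(g,\Lambda g^{-1})$ is a polynomial of bounded degree in $K(g,\Lambda g^{-1})$, for a Zariski dense set of $2\times2$ matrices $\Lambda$. If $\Lambda$ is not scalar, each $\ell_{ij}$ takes all values, being a diagonal entry of $g\Lambda g^{-1}$ in a suitable basis. Then $K$ is not constant in $g$, and its powers are linearly independent. By Cramer's rule, $F=\sum_kc_k(\Lambda)K^k$ with $c_k$ regular at every non-scalar $\Lambda$. Scalar matrices have codimension three, so the $c_k$ are polynomials in $\Lambda=\Xi Z$. $\square$

\head{Proof of Theorem 3.}The operators listed are conserved. Conversely, let $F$ be the principal symbol of a conserved operator.

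Suppose that $N\ge4$. For a triple $ijk$, let $\Pi_{ijk}$ be the orthogonal projection onto its two-dimensional relative space. Apply Lemma 3 to this triple, with the other variables as parameters. It shows that $F$ is annihilated by $\Pi_{ijk}\in gl(\hh)$.

These projections generate $gl(\hh)$ as a Lie algebra. Indeed, on the three-dimensional relative space of four particles they are $1-n_an_a^T$, where the unit vectors $n_a$ point to the vertices of a regular tetrahedron. Their sum is $8/3$ times the identity, so each $n_an_a^T$ is in their span. Since $n_a\cdot n_b\neq0$, single and double commutators give all $n_an_b^T$. These span the $gl_3$ of the four particles. Any two vectors $z_i-z_j$ involve at most four particles, so these subalgebras together span $gl(\hh)$.

Hence $F$ is invariant under $GL(\hh)$. By the first fundamental theorem of invariant theory \cite{weyl}, it is a polynomial in the entries of $\Xi Z$.

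In real notation these entries are equivalent to $|\xi|^2$, $X\cdot\xi$, $|X|^2$ and $L$. For $N=3$ we adjoin $K$, by Lemma 3. In both cases the generators are algebraically independent. From $[H,D]=0$ we have $\xi\cdot\partial_XF=0$. This derivation acts by
\[
|X|^2\mapsto2X\cdot\xi,\qquad X\cdot\xi\mapsto|\xi|^2,
\]
and annihilates $|\xi|^2$, $L$ and $K$. Its kernel is generated by these last quantities and $|X|^2|\xi|^2-(X\cdot\xi)^2$. Up to constants, they are the principal symbols of $H$, $L$, $Q$ and $C$. Subtracting a polynomial in these operators lowers the order of $D$. Induction on the order completes the proof. $\square$

\bigskip\noindent{\bf 5. Concluding Remarks}\medskip

We have shown that braiding does not destroy the integrability of three trapped ideal anyons. Their relative motion has four degrees of freedom and a complete set of four commuting differential operators. The fourth operator has a simple classical meaning. Each $\ell_{ij}$ is constant except in collisions, and at a collision the product $\ell_{12}\ell_{23}\ell_{31}$ is zero both before and after. For $N\geq4$ the product over all pairs still has this property, but it fails the stronger quantum condition of Lemma 2. There are then $2N-2\ge6$ degrees of freedom and only three independent conserved differential operators.

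For the virial coefficients considered in \cite{ja}, Theorem 2 gives the three-body partition function, including the centre of mass, as
\[
Z_3(\beta)=\frac1{8\sinh^2(\beta/2)\,\sinh\beta}\sum_{(L,s,\kappa)}e^{-\beta s}.
\]
The sum runs once over each triple that is linear or solves (\ref{quant}). The third virial coefficient is obtained from the behaviour of $Z_3$ as $\beta\to0$ \cite{virial}. We have not evaluated that limit in closed form.

Our results concern point anyons with the Friedrichs boundary condition, and do not apply to the hard discs of \cite{ja}. Theorem 3 says nothing about conserved quantities that are not differential operators, and it does not prove random-matrix level statistics. It does show that four is the smallest number of ideal anyons for which a random-wave description is not obstructed by a hidden differential symmetry. Whether such a description holds there remains open.

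\end{document}
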